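# Finite Termination and Jamming of a Trust Region Algorithm on Linear Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region algorithm of Liu and Yuan computes its normal step from a quadratic term and a penalty on the violated or active constraints, and shortens this step so that the other constraints stay satisfied. We determine when the shortening is harmless for linear feasibility problems. The setting is a fixed positive definite matrix $B$, the $\ell_p$ penalty, a Euclidean trust region and zero tolerances. If $p\in\{1,\infty\}$, or if $p=2$ and $B$ is a multiple of the identity, the constraint violation always tends to its minimum, and every consistent system is solved in finitely many iterations. No regularity of the constraints is needed. For every other pair $(p,B)$ in six or more variables, there are a consistent system with linearly independent gradients and a starting point from which the iterates converge to an infeasible, nonstationary point.

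*Key words:* Trust region algorithm, Normal step, Finite termination, Jamming.

## 1. Introduction

Many trust region methods for constrained optimization split the trial step into a normal step, which reduces infeasibility, and a tangential step. The normal step of Liu and Yuan (2001) has two unusual features. Its subproblem contains the Hessian approximation $B_k$, and it ignores the strictly satisfied inequalities. These are protected afterwards by multiplying the step by a factor $\tau_k\le 1$. The convergence proofs in that paper use positive lower bounds on $\tau_k$.

Steps which are cut at a boundary can jam, that is, converge to a nonstationary point. Zoutendijk (1960) introduced safeguards against this, and Wolfe (1972) gave an example with a convex objective that is not twice differentiable. Wächter and Biegler (2000) found a related failure of interior point methods on a problem with a nonlinear equation.

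Piecewise linear problems tend to behave better. The proximal point method terminates finitely on polyhedral functions that are bounded below, see Rockafellar (1976) and Ferris (1991), but these results concern full steps for a fixed function. Camlibel, Pang and Shen (2006) proved that conewise linear differential equations switch finitely often in finite time, but their vector fields are continuous. The normal step of Liu and Yuan is discontinuous in $x$, and it need not be piecewise linear even for linear constraints.

We ask for which penalty norms and which matrices the algorithm can be relied on to solve

$$c_i(x)=0,\quad i\in E,\qquad c_i(x)\ge 0,\quad i\in I,\tag{1.1}$$

where $c(x)=Ax-b$ and $x\in\Re^n$. We take a constant objective, the $\ell_p$ penalty with $1\le p\le\infty$, a fixed symmetric positive definite $B_k=B$, and zero tolerances. For $n\ge6$ the answer is the condition

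$$p\in\{1,\infty\},\qquad\text{or}\qquad p=2\ \text{ and }\ B\text{ is a multiple of the identity}.\tag{1.2}$$

It is sufficient for every $n$. In particular, with the Euclidean penalty, the matrix in the normal subproblem can itself be the cause of failure.

Section 2 states the iteration, and section 3 proves that (1.2) is sufficient. Section 4 gives a local criterion for jamming, which section 5 applies to all the remaining pairs $(p,B)$.

We write $|\cdot|$ for the Euclidean norm, $\Pi_K$ for the projection onto $K$, $a_i^T$ for the rows of $A$, and $\mathrm{Id}$ for the identity matrix. The relation $\alpha_k\asymp\beta_k$ means that $\alpha_k/\beta_k$ eventually lies between two positive constants. We use the standard fact that a continuous selection from finitely many Lipschitz maps on a convex set is Lipschitz, with the largest of their constants (see Scholtes (2012)).

## 2. The Algorithm for Linear Constraints

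Let $(v_-)_i=v_i$ for $i\in E$ and $(v_-)_i=\min\{v_i,0\}$ for $i\in I$. For $E\subseteq J\subseteq E\cup I$, define

$$\theta_J(x)=\mu\|c_J(x)_-\|_p,\qquad \theta=\theta_{E\cup I},\qquad P_J=\{x:\theta_J(x)=0\}.$$

**Algorithm 2.1.**

*Step 0.* Choose $x_0$, $B$, $\mu>0$, $\Delta_0>0$ and $\delta\in(0,1)$. Set $k=0$.

*Step 1.* Let $J_k=E\cup\{i\in I:c_i(x_k)\le0\}$, and let $d_k$ solve

$$\min\ \tfrac12d^TBd+\theta_{J_k}(x_k+d)\qquad s.t.\quad|d|\le\delta\Delta_k.\tag{2.1}$$

If $d_k=0$, stop.

*Step 2.* Let $\tau_k$ be the largest $\tau\in(0,1]$ with $c_i(x_k+\tau d_k)\ge0$ for all $i\notin J_k$.

*Step 3.* Set $x_{k+1}=x_k+\tau_kd_k$ and $\Delta_{k+1}=\max\{\Delta_k,2\tau_k|d_k|\}$. Increase $k$ and return to Step 1.

This is exactly the algorithm of Liu and Yuan in our setting. Their tangential step is zero, and their test for keeping the penalty parameter holds by convexity. Since $\theta=\theta_{J_k}$ on $[x_k,x_{k+1}]$, the actual reduction is at least the predicted one. Since also $\theta=\theta_{J_k}$ near $x_k$, the algorithm stops precisely at minimizers of $\theta$.

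Put $y_k=x_k+d_k$ and $S_k=E\cup\{i\in J_k:c_i(y_k)\le0\}$. Then

$$S_k\subseteq J_k\cap J_{k+1}.\tag{2.2}$$

As $\theta_{S_k}=\theta_{J_k}$ near $y_k$, replacing $J_k$ by $S_k$ changes neither the solution nor the value of (2.1).

For a fixed radius, let $V_J(x)$ and $\nu_J(x)$ be the solution and value of (2.1) with data $(J,x)$. Both are continuous in $x$. If $\theta_J\le\theta_{J'}$, strong convexity gives

$$\nu_{J'}(x)\ge\nu_J(x)+\tfrac12\lambda_{\min}(B)\,|V_{J'}(x)-V_J(x)|^2.\tag{2.3}$$

In an infinite run we discard finitely many iterations, so that every triple $(J_k,S_k,J_{k+1})$ occurs infinitely often. Let $\mathcal J$ consist of all the sets $J_k$ and $S_k$.

**Lemma 2.2.** *Let $\omega_J$, $J\in\mathcal J$, belong to a totally ordered set. If $\omega_{J_k}=\omega_{S_k}\le\omega_{J_{k+1}}$ for all $k$, then $\omega_J$ does not depend on $J$. The same is true with $\ge$ in place of $\le$.*

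*Proof.* The sequence $\omega_{J_k}$ is monotone, and each of its values recurs. ∎

## 3. Global Convergence and Finite Termination

The first three lemmas hold for all $p$ and $B$.

**Lemma 3.1.** *If the run is infinite and $\liminf|d_k|=0$, then $\theta(x_k)\to\min\theta$.*

*Proof.* Take a subsequence with $d_k\to0$ and $S_k=S$. The trust region is eventually inactive, so $-Bd_k\in\partial\theta_S(y_k)$. Since $\mu\|c_S(y_k)\|_p\le\theta(x_0)$, there are bounded points $y_k'$ with $c_S(y_k')=c_S(y_k)$. Their accumulation points minimize $\theta_S$. Along the subsequence,

$$\theta(x_k)=\theta_S(y_k)+O(|d_k|)\to\min\theta_S\le\min\theta .$$

The result follows because $\theta(x_k)$ is nonincreasing. ∎

**Lemma 3.2.** *If (1.1) is consistent, there is no infinite run with $\theta(x_k)\to0$.*

*Proof.* Suppose there is one. In this proof all lengths, inner products and projections refer to $\langle u,v\rangle=u^TBv$.

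By Hoffman (1952), $\operatorname{dist}(y,P_J)\le\kappa\theta_J(y)$ for all $y$ and $J$, with some constant $\kappa$. The step $\hat d=\Pi_{P_{J_k}}x_k-x_k$ therefore tends to zero, and for every $d$,

$$\tfrac12|d|^2\ge\tfrac12|\hat d|^2-\kappa|\hat d|\,\theta_{J_k}(x_k+d).$$

Hence $d_k=\hat d$ for large $k$, and we may assume this for all $k$. Then $\tau_k<1$, for otherwise $x_{k+1}$ is feasible.

Let $\pi_k=\prod_{l<k}(1-\tau_l)$ and $u_k=d_k/\pi_k$. Since $\theta(x_{k+1})\le(1-\tau_k)\theta(x_k)$, the $u_k$ are bounded. The point $y_k$ is the projection of $x_{k+1}$ onto $P_{S_k}$, and $y_{k+1}\in P_{S_k}$ by (2.2). This gives

$$|u_{k+1}|^2\ge|u_k|^2+|u_{k+1}-u_k|^2.$$

So $|u_k|$ increases to some $U$, and $u_{k+1}-u_k\to0$. As $\tau_l\pi_l=\pi_l-\pi_{l+1}$, the iterates converge to a feasible point $x^*$, and $z_k=(x_k-x^*)/\pi_k$ satisfies $|z_k|\le U$.

Let $K_k$ be the tangent cone of $P_{J_k}$ at $x^*$. For large $k$ we have $w_k:=z_k+u_k=\Pi_{K_k}z_k$, so $|w_k|^2=|z_k|^2-|u_k|^2\to0$. Hence $z_{k+1}-z_k\to0$. Moreover,

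$$z_{k+1}=z_k+\frac{\tau_k}{1-\tau_k}w_k.\tag{3.1}$$

Let $z^*$ be an accumulation point of $z_k$. Choose $\epsilon>0$ such that each of the finitely many vectors $\Pi_{K_k}z^*$ is zero or longer than $3\epsilon$, and let $k$ be large.

If $|z_k-z^*|\le2\epsilon$, then $\Pi_{K_k}z^*=0$. Thus $\langle w_k,z_k-z^*\rangle\ge0$, and (3.1) gives $|z_{k+1}-z^*|\ge|z_k-z^*|$. If $|z_k-z^*|>2\epsilon$, then $|z_{k+1}-z^*|>\epsilon$.

So $\min\{\epsilon,|z_k-z^*|\}$ is eventually nondecreasing, and therefore zero. By (3.1), $w_k=0$. Then $y_k=x^*$ is feasible and $\tau_k=1$, a contradiction. ∎

We call an infinite run with $\inf|d_k|>0$ a *jam*. It remains to exclude jams under (1.2).

**Lemma 3.3.** *In a jam, $\sum\tau_k<\infty$, the radius $\delta\Delta_k$ is eventually a constant $r$, $x_k\to x^*$, and $d_k\to d^*\ne0$. With $y^*=x^*+d^*$, we have $V_J(x^*)=d^*$ and $\theta_J(y^*)=\theta^*$ for all $J\in\mathcal J$ and some $\theta^*$. Moreover,*

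$$\text{for some }i,\quad a_i^Td_k\ \text{ is positive infinitely often and negative infinitely often.}\tag{3.2}$$

*Proof.* We have $\frac12d_k^TBd_k\le\theta(x_0)$ and $\theta(x_k)-\theta(x_{k+1})\ge\frac12\tau_kd_k^TBd_k$. The first three claims follow.

By recurrence and continuity, $\nu_{J_k}(x^*)=\nu_{S_k}(x^*)$. Lemma 2.2 and (2.3) show that $\nu_J(x^*)$ and $V_J(x^*)$ are independent of $J\in\mathcal J$. This gives the claims about $d^*$ and $\theta^*$.

Finally, $\tau_k<1$ for large $k$. So some $i$ satisfies $c_i(x_k)>0=c_i(x_{k+1})$ infinitely often, which implies (3.2). ∎

For a jam and large $k$, define

$$T_k=\sum_{l\ge k}\tau_l,\qquad1+t_k=\prod_{l\ge k}(1-\tau_l)^{-1},\qquad z_k=x_k-y^*,\qquad z^*=-d^*.$$

Then $t_k/T_k\to1$ and $x_k=x^*-T_kd^*+o(T_k)$. From $z_{k+1}=(1-\tau_k)z_k+\tau_k(y_k-y^*)$ we obtain

$$z_k-(1+t_k)z^*=-\sum_{l\ge k}\frac{1+t_k}{1+t_{l+1}}\,\tau_l\,(y_l-y^*).\tag{3.3}$$

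For bounded nonnegative sequences, taking suprema over tails shows that

$$\alpha_k\le C\sum_{l\ge k}\tau_l(\alpha_l+\beta_l)\quad\Longrightarrow\quad\alpha_k=O\Big(T_k\sup_{l\ge k}\beta_l\Big).\tag{3.4}$$

We first treat the polyhedral penalties. The next lemma provides Lipschitz continuity on the side from which the iterates arrive.

**Lemma 3.4.** *Let $h$ be the support function of a polytope $G$. Let $V(z)$ and $\nu(z)$ be the solution and value of*

$$\min\ \tfrac12d^TBd+h(z+d)\qquad s.t.\quad|d|\le r.\tag{3.5}$$

*If $V(z^*)=-z^*\ne0$, then for small $\epsilon>0$ the maps $V$ and $\nabla\nu$ are well defined and Lipschitz on the open convex set*

$$\Omega=\{z^*+t(z^*+e):0<t<\epsilon,\ |e|<\epsilon\}.$$

*Proof.* Let $z\in\Omega$ and $d=V(z)$, so that $d$ is close to $-z^*$. Let $F=\partial h(z+d)$, a face of $G$. The subgradients of the convex function $\nu$ at $z$ are the vectors $-(B+\beta\,\mathrm{Id})d\in F$ with $\beta\ge0$ and $\beta(|d|-r)=0$. In particular $\beta$ is bounded. With $L=(F-F)^\perp$ and a fixed $g_F\in F$,

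$$z+d\in L,\qquad\Pi_L\big((B+\beta\,\mathrm{Id})d+g_F\big)=0,\qquad\beta=0\ \text{ or }\ |d|=r.\tag{3.6}$$

If $|z^*|<r$, then $\beta=0$. If $|z^*|=r$, then $z^{*T}(z+d)\ge z^{*T}z-r^2>0$, so $\Pi_Lz^*\ne0$. There are finitely many $L$, so in this case $|\Pi_Ld|$ is bounded away from zero. In both cases $\beta$ is unique. Thus $\nu$ is differentiable and $(d,\beta)$ is continuous on $\Omega$.

The finitely many systems (3.6) that occur have uniformly nonsingular Jacobians with respect to $(d,\beta)$. Indeed, $B+\beta\,\mathrm{Id}$ is positive definite, and $\Pi_Ld$ stays away from zero whenever $|d|=r$ is used. So $(d,\beta)$ is locally a continuous selection from finitely many smooth maps with uniformly bounded derivatives. It is therefore Lipschitz on $\Omega$, and so is $\nabla\nu=-(B+\beta\,\mathrm{Id})d$. ∎

**Lemma 3.5.** *If $p\in\{1,\infty\}$, there is no jam.*

*Proof.* Suppose there is one. By a *model* we mean a subspace $U$ and nonempty polytopes $G_J$, $J\in\mathcal J$, with support functions $h_J$, such that

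1. $G_{S_k}\subseteq G_{J_k}\cap G_{J_{k+1}}$ for all $k$, and $G_J-G_J\perp U$ for all $J$;
2. for large $k$, $d_k$ solves (3.5) at $z_k$ for both $h_{J_k}$ and $h_{S_k}$, with the same value.

As the $\theta_J$ are polyhedral and agree at $y^*$, the choice $U=\{0\}$, $G_J=\partial\theta_J(y^*)$ is a model. Take a model with $\dim U$ maximal.

Let $V_J$ and $\nu_J$ now refer to (3.5) with $h_J$. Inequality (2.3) holds when $G_J\subseteq G_{J'}$, and $V_J(z^*)=-z^*$ by continuity. Write $\Pi=\Pi_{U^\perp}$. By property 1, $V_J(z)$ and $(\nu_{J_k}-\nu_{S_k})(z)$ depend only on $\Pi z$. Put

$$z(t)=(1+t)z^*,\qquad e_k=\Pi(z_k-z(t_k)),\qquad\eta_J(t)=\Pi\big(z(t)+V_J(z(t))\big).$$

As $t\downarrow0$, a semialgebraic function of $t$ either vanishes identically or is asymptotic to a nonzero multiple of a power of $t$. Let $a\in(0,\infty]$ be the least such exponent among the $\eta_J$. When $a=\infty$ we read $t^a$ as $0$.

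By (3.3), $e_k=o(t_k)$, so $z(t_k)+e_k\in\Omega$. Lemma 3.4 gives

$$\Pi(y_k-y^*)=\eta_{J_k}(t_k)+O(|e_k|).\tag{3.7}$$

Then (3.3) and (3.4) give $e_k=O(t_k^{a+1})$.

The function $\nu_{J_k}-\nu_{S_k}$ is nonnegative, vanishes at $z(t_k)+e_k$, and has a Lipschitz gradient on $\Omega$. Its value at $z(t_k)$ is therefore $O(|e_k|^2)$. By recurrence and semialgebraicity, for each fixed $j$,

$$(\nu_{J_j}-\nu_{S_j})(z(t))=O(t^{2a+2})\qquad(t\downarrow0).$$

Choose $k<l$ such that $J_k=J_l$ and all of $\mathcal J$ occurs in between. Then

$$\sum_{j=k}^{l-1}(\nu_{J_{j+1}}-\nu_{S_j})(z(t))=\sum_{j=k}^{l-1}(\nu_{J_j}-\nu_{S_j})(z(t))=O(t^{2a+2}).$$

All terms are nonnegative. By (2.3), the curves $V_J(z(t))$, $J\in\mathcal J$, agree up to $O(t^{a+1})$.

If $a=\infty$, then $e_k=0$ and $d_k=V_J(z(t_k))$ for one fixed $J$. This semialgebraic curve cannot satisfy (3.2).

If $a<\infty$, then (3.7) gives $\Pi(y_k-y^*)=t_k^a(\eta+o(1))$ with $0\ne\eta\perp U$. By properties 1 and 2, $h_{J_k}$ and $h_{S_k}$ agree at $\Pi(y_k-y^*)$, hence at $\eta$. By Lemma 2.2, $h_J(\eta)$ is independent of $J$. So the faces $G_J'$ of $G_J$ exposed by $\eta$ satisfy property 1 with $U+\operatorname{span}\{\eta\}$. For large $k$, the face of $G_J$ exposed by $y_k-y^*$ lies in $G_J'$, so property 2 holds as well. This contradicts the maximality of $U$. ∎

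Now let $p=2$ and let $B$ be a multiple of the identity. After rescaling $\mu$, we have $B=\mathrm{Id}$. Subvectors are padded with zeros where necessary. For $\rho>0$, let $\lambda_J(x,\rho)$ minimize

$$\tfrac12|A^T\lambda|^2+\tfrac\rho2|\lambda|^2+\lambda^Tc(x)\quad\text{over}\quad\Lambda_J=\{\lambda:\lambda_I\ge0,\ \lambda_i=0\text{ for }i\notin J\}.$$

This vector is characterized by $\rho\lambda=-c_J(x+A^T\lambda)_-$. The point $x+A^T\lambda$ is the proximal point of $x$ for the function $|(c_J)_-|^2/(2\rho)$. The map $\lambda_J$ is a continuous selection from the maps

$$\lambda^R(x,\rho)=-(A_RA_R^T+\rho\,\mathrm{Id})^{-1}c_R(x),\qquad R\subseteq J.$$

Let $N_J(x,\rho)=\max\{|\lambda_J|/\mu,\ |A^T\lambda_J|/r\}$. Diagonalizing each $A_RA_R^T$ shows that

$$(\|A\|_2^2+\rho)\,N_J(x,\rho)\ \text{ is nonincreasing in }\rho.\tag{3.8}$$

**Lemma 3.6.** *Consider a jam with $p=2$ and $B=\mathrm{Id}$. Delete from all $J_k$ the inequalities with $c_i(y^*)>0$, which changes neither $d_k$ nor $S_k$ for large $k$. Then $d_k=A^T\lambda_k$ with $\lambda_k=\lambda_{J_k}(x_k,\rho_k)$, where one of the following holds:*

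*(A) $\rho_k\to\rho^*>0$ and $-o(T_k)\le\rho_k-\rho^*\le O(T_k)$;*

*(B) $\rho_k\asymp T_k$, and $c_J(y^*)=0$ for all $J\in\mathcal J$.*

*Proof.* Suppose first that $\theta^*>0$. Let $v_k=c_{J_k}(y_k)_-$ and let $\beta_k$ be the trust region multiplier, so that $(1+\beta_k)d_k=-\mu A^Tv_k/|v_k|$. The representation holds with $\rho_k=(1+\beta_k)|v_k|/\mu$, and $N_{J_k}(x_k,\rho_k)=1$.

The vectors $c_J(y^*)_-$, $J\in\mathcal J$, have equal lengths, so they coincide by (2.2). Hence $\rho_k=|A^Tv_k|/|d_k|$ tends to some $\rho^*>0$, and $N_{J_k}(x^*,\rho^*)=1$.

Fix $J=J_k$ and $\rho=\rho^*$. Let $d$ and $y$ be the step and the proximal point at $x^*-td^*$, where $t>0$. Firm nonexpansiveness gives

$$d^{*T}(d-d^*)\ge0,\qquad d^{*T}(y-y^*)\le0.$$

The first inequality implies $|d|\ge|d^*|$. The second implies $|c_J(y)_-|\ge|c_J(y^*)_-|$, because $-d^*$ is the gradient of the convex function $|(c_J)_-|^2/(2\rho^*)$ at $y^*$. Thus $N_J(x^*-td^*,\rho^*)\ge1$. By Lipschitz continuity,

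$$1-o(T_k)\le N_{J_k}(x_k,\rho^*)\le1+O(T_k),$$

and (3.8) yields (A).

Suppose next that $\theta^*=0$. Then $c_J(x)=A_J(x-y^*)$ for $J\in\mathcal J$. By the singular value decomposition, each $\lambda^R$ extends analytically to $\rho=0$. So $\lambda_J$ has a locally Lipschitz extension to $\rho=0$. Being a Tikhonov limit, $\lambda_J(x,0)$ is the least norm multiplier for the projection of $x$ onto $P_J$.

Let $\rho_k$ be the least $\rho\ge0$ with $N_{J_k}(x_k,\rho)\le1$. Then $A^T\lambda_k$ satisfies the optimality conditions of (2.1), with $\beta_k=0$ if $\rho_k=0$ and $1+\beta_k=\mu/|\lambda_k|$ otherwise. So $d_k=A^T\lambda_k$.

Optimality at $x^*$ gives $d^*=A^T\lambda$ for some $\lambda\in\Lambda_J$ with $|\lambda|\le\mu$. Hence $y^*=\Pi_{P_J}x^*$ and $N_J(x^*,0)\le1$. The number $|\lambda_J(x^*,0)|$ is nonincreasing in $J\in\mathcal J$. It is the same for $J_k$ and $S_k$, because $\lambda_k\in\Lambda_{S_k}$. By Lemma 2.2, $N_J(x^*,0)$ has a common value $N^*$, and homogeneity gives

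$$N_{J_k}(x_k,0)=(1+T_k)N^*+o(T_k).$$

If $N^*<1$, then $\rho_k=0$ and $y_k=\Pi_{P_{J_k}}x_k$ for large $k$. Thus $|y_k-y^*|\le|z_k-(1+t_k)z^*|$. By (3.3) and (3.4), $d_k=(1+t_k)d^*$, contrary to (3.2). So $N^*=1$. Now (3.8) gives $\rho_k=O(T_k)$, and Lipschitz continuity in $\rho$ gives $T_k=O(\rho_k)$. ∎

A sequence of vectors has *order* $j\in\{0,1,2,\dots\}$ if it equals $\epsilon_k(v+o(1))$ with $v\ne0$ and $\epsilon_k\asymp T_k^j$. It has order $\infty$ if it is eventually zero. The lower bounds on $\rho_k$ in Lemma 3.6 prevent oscillation when the constraint set is frozen.

**Lemma 3.7.** *Assume (A) or (B), and fix an index set $R$. For large $k$ there is a sequence $\bar x_k\to x^*$ with*

$$\bar x_{k+1}=\bar x_k+\tau_k\bar d_k,\qquad\bar d_k=A^T\lambda^R(\bar x_k,\rho_k),$$

*such that every linear image of $\bar d_k$, and every affine image of $\bar y_k=\bar x_k+\bar d_k$, has an order.*

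*Proof.* Let $x^\circ$ be the minimizer of $|c_R|$ nearest to $x^*$, and put $w=x^*-x^\circ$. Restrict $Q=A_R^TA_R$ to its range, which contains $w$. Then $Q(Q+\rho_k\mathrm{Id})^{-1}=\varphi_k(\Gamma)$, where

$$\begin{aligned}\text{(A)}\quad&\Gamma=Q(Q+\rho^*\mathrm{Id})^{-1},&&h_k=1-\rho^*/\rho_k,&&\varphi_k(\zeta)=\frac{\rho^*}{\rho_k}\,\frac{\zeta}{1-h_k\zeta};\\ \text{(B)}\quad&\Gamma=-Q^{-1},&&h_k=\rho_k,&&\varphi_k(\zeta)=\frac1{1-h_k\zeta}.\end{aligned}$$

The required sequence is $\bar x_k=x^\circ+\prod_{l\ge k}(\mathrm{Id}-\tau_l\varphi_l(\Gamma))^{-1}w$. Define

$$f_k(\zeta)=(1-h_k\zeta)^{-1}\prod_{l\ge k}(1-\tau_l\varphi_l(\zeta))^{-1}=\sum_{j\ge0}f_{kj}\zeta^j.$$

Then

$$\begin{aligned}\text{(A)}\quad&\bar d_k=-(\rho^*/\rho_k)f_k(\Gamma)\Gamma w,&&\bar y_k=x^\circ+\rho^*Q^{-1}f_k(\Gamma)\Gamma w,\qquad f_{k0}=1;\\ \text{(B)}\quad&\bar d_k=-f_k(\Gamma)w,&&\bar y_k=x^\circ+\rho_kQ^{-1}f_k(\Gamma)w.\end{aligned}$$

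For a small constant $\gamma>0$, the $f_k$ are analytic and uniformly bounded on the discs $|\zeta|\le\gamma/T_k$. Cauchy's estimate gives $|f_{kj}|\le C(T_k/\gamma)^j$.

In case (B) all factors have nonnegative coefficients, so $f_{kj}\ge\rho_k^j$. In case (A), replace each $h_l$ by $\max\{h_l,0\}$. Since $h_l\ge-o(T_l)$, this changes $f_k$ by $o(1)$ on its disc, and hence $f_{kj}$ by $o(T_k^j)$. The modified series dominates $\exp(\zeta\sum_{l\ge k}\tau_l\rho^*/\rho_l)$ coefficientwise.

Thus $f_{kj}\asymp T_k^j$ for each $j$ in both cases. In any image of the above expansions, the first nonzero term therefore dominates the sum of the others. ∎

**Lemma 3.8.** *If $p=2$ and $B=\mathrm{Id}$, there is no jam.*

*Proof.* Suppose there is one. Let $R$ consist of $E$ and the $i\in I$ with $(\lambda_k)_i>0$ for all large $k$. Let $F$ consist of $E$ and the $i\in I$ with $(\lambda_k)_i>0$ infinitely often. Put

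$$D=F\setminus R,\qquad\ell_k=(\lambda_k)_D,\qquad s_k=c_D(y_k)+\rho_k\ell_k.$$

Every component of $\ell_k$ vanishes infinitely often, and so does every component of $s_k$.

Let $H(\rho)$ be the Schur complement of the $R$ block in $A_FA_F^T+\rho\,\mathrm{Id}$. For bounded $\rho$ we have $\rho\,\mathrm{Id}\preceq H(\rho)\preceq C\,\mathrm{Id}$. Eliminating $(\lambda_k)_R$ gives

$$s_k=q_k+H(\rho_k)\ell_k,\qquad\ell_k=q_k'+H(\rho_k)^{-1}s_k,\tag{3.9}$$

where $q_k=c_D(x_k+A^T\lambda^R(x_k,\rho_k))$ and $q_k'=\lambda^F(x_k,\rho_k)_D$. For both $J=J_k$ and $J=S_k$, the complementarity conditions say that

- $s_k$ is the projection of $q_k$ onto $\{s:s_{D\cap J}\ge0\}$ in the metric $\rho_kH(\rho_k)^{-1}$;
- $\ell_k$ is the projection of $q_k'$ onto $\{\ell\ge0:\ell_{D\setminus J}=0\}$ in the metric $H(\rho_k)$.

*Uniform bounds.* Consider a partition $D=P\cup Z$ with $s_P=0$ and $\ell_Z=0$. The matrix $K=(A_{R\cup P}A_{R\cup P}^T+\rho\,\mathrm{Id})^{-1}A_{R\cup P}$ is bounded for $\rho>0$, and

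$$d-A^T\lambda^R=-K^T\binom{0}{q_P},\qquad s_Z=q_Z-A_ZK^T\binom0{q_P},\qquad(\lambda-\lambda^F)_{R\cup P}=KA_Z^Tq_Z'.$$

Hence both projections are Lipschitz in the Euclidean norm, uniformly in $\rho$. Also,

$$d_k-A^T\lambda^R(x_k,\rho_k)=O(|q_k|),\qquad d_k-A^T\lambda^F(x_k,\rho_k)=O(|q_k'|).\tag{3.10}$$

*Orders of $q_k$ and $q_k'$.* Apply Lemma 3.7 to $R$, and let $a$ be the order of $\bar q_k=c_D(\bar y_k)$. The maps $\lambda^R(\cdot,\rho_k)$ are uniformly Lipschitz, so (3.10) and (3.4) give $x_k-\bar x_k=O(T_k^{a+1})$.

If $a=\infty$, which includes the case $D=\emptyset$, then $d_k=\bar d_k$ for large $k$. Each $a_i^Td_k$ then has an order, contrary to (3.2). So $a$ is finite, and $q_k=\bar q_k+O(T_k^{a+1})$ has order $a$.

The same argument applies to $F$, with the bounded sequence $\lambda^F(\bar x_k,\rho_k)_D=-c_D(\bar y_k)/\rho_k$ in place of $\bar q_k$. It shows that $q_k'$ has a finite order $a'$.

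*Leading terms of $s_k$ and $\ell_k$.* Write $q_k=\epsilon_k(v+o(1))$. We claim that the projection of $v$ onto the cone belonging to $J$, in the metric $W(\rho_k)=\rho_kH(\rho_k)^{-1}$, has a limit $w_J$. In case (A), $w_J$ is the projection in the metric $W(\rho^*)$.

In case (B), $W$ is rational and bounded, with $W(\rho)\succeq(\rho/C)\mathrm{Id}$. Thus $W(\rho)=W_0+\rho W_1+O(\rho^2)$, where $W_0\succeq0$ and $W_1$ is positive definite on $\ker W_0$. The projections are bounded, and each accumulation point minimizes

$$\big((w-v)^TW_0(w-v),\ (w-v)^TW_1(w-v)\big)$$

lexicographically over the cone. This minimizer is unique, which proves the claim.

By uniform Lipschitz continuity, $s_k/\epsilon_k-w_{J_k}\to0$ and $s_k/\epsilon_k-w_{S_k}\to0$. So $w_{J_k}=w_{S_k}$. The cones are monotone in $J$. Lemma 2.2 applied to the optimal values, together with uniqueness, shows that all $w_J$ coincide.

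Therefore $s_k/\epsilon_k$ converges. Each component vanishes infinitely often, so $s_k=o(T_k^a)$. The same reasoning with $W=H$ gives $\ell_k=o(T_k^{a'})$.

*Conclusion.* In both cases $1/\rho_k=O(1/T_k)$, so (3.9) yields

$$T_k^a=o(T_k^a)+o(T_k^{a'}),\qquad T_k^{a'}=o(T_k^{a'})+o(T_k^{a-1}).$$

Hence $a-1<a'<a$, which is impossible for integers. ∎

Lemmas 3.1, 3.2, 3.5 and 3.8 together prove the first main result.

**Theorem 3.9.** *Assume (1.2). For every system (1.1) and all $x_0$, $\mu$, $\Delta_0$ and $\delta$, Algorithm 2.1 either stops at a minimizer of $\theta$ or satisfies $\theta(x_k)\to\min\theta$. If (1.1) is consistent, it stops at a feasible point after finitely many iterations.*

## 4. Local Analysis of Jamming

For a smooth vector field $V$ near $x^*\in\Re^4$, let

$$v_1=V(x^*),\quad v_2=V'(x^*)v_1,\quad v_3=V'(x^*)v_2,\quad v_4=V''(x^*)(v_1,v_1).\tag{4.1}$$

These are the elementary differentials of order at most three, see Butcher (1963). An exact trajectory involves $v_3$ and $v_4$ only through their sum. Steps of unequal lengths weight them differently, and this permits oscillation.

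The construction below rescales a return map, a device from the theory of chattering controls (Zelikin and Borisov (1994)). It uses the following form of the stable manifold theorem (Hirsch, Pugh and Shub (1977), section 5). Let $X$ be a fixed point of a smooth map $\Phi$, not necessarily invertible or hyperbolic. Then some $C^1$ manifold through $X$ is tangent to the sum of the generalized eigenspaces of $\Phi'(X)$ for eigenvalues of modulus less than one, and orbits starting on it near $X$ stay near $X$ and converge to $X$.

**Lemma 4.1.** *Suppose that the vectors (4.1) are linearly independent. Then there are affine functions $L_0,L_1$ and sequences $x_{k+1}=x_k+\tau_kV(x_k)\to x^*$, with $0<\tau_k\to0$, such that*

$$L_i(x_k)=0<L_{1-i}(x_k)\qquad\text{for }k\equiv i\pmod2.\tag{4.2}$$

*The numbers $\sup\tau_k$ and $\sup|x_k-x^*|$ can be made arbitrarily small.*

*Proof.* Write $x=x^*-Tv_1+T^2\xi v_2-T^3\zeta$ with $\zeta\in\operatorname{span}\{v_3,v_4\}$. Taylor's formula gives

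$$V(x)=v_1-Tv_2+T^2w(\xi)+O(T^3),\qquad w(\xi)=\xi v_3+\tfrac12v_4.$$

For $0<h<1$, the point $x+ThV(x)$ has coordinates

$$T^+=T\big(1-h+O(T)\big),\qquad\xi^+=\frac{\xi-h}{(1-h)^2}+O(T),\qquad\zeta^+=\frac{\zeta-hw(\xi)}{(1-h)^3}+O(T).\tag{4.3}$$

These are smooth functions of $(T,\xi,\zeta,h)$, also at $T=0$.

Take $h_0=\frac12$, $h_1=\frac23$, $\xi_0=\frac{24}{35}$ and $\xi_1=\frac{26}{35}$. Define $\zeta_0,\zeta_1$ by

$$\zeta_0=\tfrac12w(\xi_0)+\tfrac18\zeta_1,\qquad\zeta_1=\tfrac23w(\xi_1)+\tfrac1{27}\zeta_0.$$

Then (4.3) with $h=h_i$ maps $X_i=(0,\xi_i,\zeta_i)$ to $X_{1-i}$. The vectors $w(\xi_0),w(\xi_1)$ are independent, hence so are $\zeta_0,\zeta_1$.

Let $\ell_i$ be the linear functional which vanishes on $v_1,v_2,\zeta_i$ and has $\ell_i(\zeta_{1-i})=-1$. Put

$$L_i(x)=\ell_i(x-x^*)=-T^3\ell_i(\zeta),\qquad\Sigma_i=\{(T,\xi,\zeta):\ell_i(\zeta)=0\}.$$

Since $\ell_{1-i}(w(\xi_i))=-1/h_i\ne0$, the equation $\ell_{1-i}(\zeta^+)=0$ determines $h$ smoothly near $X_i$, with value $h_i$ at $X_i$. This defines local maps $\Sigma_0\to\Sigma_1\to\Sigma_0$, whose composition $\Phi$ fixes $X_0$.

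By (4.3), the coordinate functional $T$ is a left eigenvector of $\Phi'(X_0)$ with eigenvalue $(1-h_0)(1-h_1)=\frac16$. It therefore does not vanish on the stable subspace. So the stable manifold has points with $T>0$ arbitrarily near $X_0$. Their orbits, with $\tau=Th$, have the required properties. ∎

## 5. Examples

**Theorem 5.1.** *Let $n\ge6$ and suppose that (1.2) fails. For any $\mu$, $\Delta_0$ and $\delta$, there is a consistent system of four linear equations and two linear inequalities, with linearly independent gradients, on which Algorithm 2.1 jams from some $x_0$. The limit of the iterates is infeasible and is not a stationary point of $\theta$.*

*Proof.* Use an orthonormal eigenbasis of $B$, with $B_{11}\ne B_{22}$ if $p=2$. Write $x=(x',x_5,\dots,x_n)$ with $x'\in\Re^4$. The equations will be $Cx'=0$, with $C$ nonsingular. The solution of (2.1) for $J=E$ and radius $r=\delta\Delta_0$ then has the form $(V(x'),0)$.

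It suffices to find $C$ and $x^*\in\Re^4$ such that $V$ is smooth near $x^*$ and the vectors (4.1) are independent. Indeed, add the inequalities

$$L_0(x')+x_5\ge0,\qquad L_1(x')+x_6\ge0.$$

The six gradients are independent, so the system is consistent. Pad the points of Lemma 4.1 with zeros. At each of them exactly one inequality belongs to $J_k$. By (4.2), the step $(V,0)$ satisfies this inequality, so it solves (2.1). The other inequality cuts the step at exactly $\tau_k$, and the steps are too short to change the radius.

The algorithm therefore generates this sequence. Its limit violates the equations, since $V(x^*)\ne0$. It is not stationary, since $\theta$ is convex with minimum zero.

From now on we work in $\Re^4$, and $B$ denotes the leading $4\times4$ block.

*Case 1: $1<p<\infty$ and $p\ne2$.* Let $e=(1,1,1,1)^T$ and

$$M=\begin{pmatrix}2&-1&0&0\\-1&3&0&0\\0&0&3&0\\0&0&0&4\end{pmatrix},\qquad C_0=M^{1/2}B^{1/2},\qquad C=\epsilon C_0,\qquad x^*=C_0^{-1}e.$$

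For small $\epsilon$ the trust region is inactive. By the implicit function theorem, $V/(\epsilon\mu)$ is smooth near $x^*$ and tends in $C^2$ to $-B^{-1}\nabla\|C_0x\|_p$ as $\epsilon\to0$. In the coordinates $u=C_0x$, this limit is a nonvanishing scalar function times $Mu^{p-1}$, where powers are componentwise.

Independence of (4.1) is an open condition. It is preserved by linear changes of coordinates, and by nonvanishing scalar factors, which transform (4.1) triangularly. So it is enough to check the field $Mu^{p-1}$ at $u=e$. With $v=Me=(1,2,3,4)^T$, its four vectors are

$$Me,\qquad(p-1)Mv,\qquad(p-1)^2M^2v,\qquad(p-1)(p-2)Mv^2.$$

The vectors $e,v,v^2$ are independent and orthogonal to $(-1,3,-3,1)^T$, while $Mv=(0,5,9,16)^T$ is not orthogonal to it. This proves independence.

*Case 2: $p=2$ and $B_{11}\ne B_{22}$.* Here the trust region will be active. With coordinate vectors $e_j$, put

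$$\tilde B=B+\mathrm{Id},\qquad d=\tfrac r{\sqrt2}(e_1+e_2),\qquad g=-\tilde Bd,\qquad u=d+e_3.$$

Choose $\alpha$ so large that $m=\alpha d-\tilde Be_3$ satisfies $m^Tu>0$. Let

$$q=d-r^2e_3+e_4,\qquad G=\frac{mm^T}{m^Tu}+e_4e_4^T+qq^T.$$

Then $G\succeq0$, $Gu=m$, and $\ker G=\operatorname{span}\{e_1-e_2\}$. Since $e_4^TGe_3=-r^2$ and $B_{11}\ne B_{22}$,

$$d,\quad e_3,\quad\tilde Bd,\quad Ge_3\quad\text{are linearly independent.}\tag{5.1}$$

As $g^T(e_1-e_2)\ne0$, for each $\omega>0$ there is $y\in\ker G$ with $g^Ty=\omega$. The matrix $\omega G+gg^T$ is positive definite. Set

$$C=\mu^{-1}(\omega G+gg^T)^{1/2},\qquad x^*=y-d.$$

At $y$, the function $\theta_E(x)=\mu|Cx|$ has value $\omega$, gradient $g$ and Hessian $G$. Its third derivative satisfies

$$\nabla^3\theta_E(y)(u,u)=-\big(2(g^Tu)Gu+(u^TGu)g\big)/\omega=O(1/\omega).$$

The optimality system

$$(B+\beta\,\mathrm{Id})V+\nabla\theta_E(x+V)=0,\qquad|V|=r\tag{5.2}$$

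holds at $x^*$ with $V=d$ and $\beta=1$. Its Jacobian is nonsingular because $W=\tilde B+G$ is positive definite. So $V$ and $\beta$ are smooth near $x^*$.

Differentiating (5.2) in a direction $v$ gives

$$WV'v+(\beta'v)d=-Gv,\qquad d^TV'v=0.$$

For $v=v_1=d$, the solution is $v_2=e_3$ with $\beta'v=-\alpha$. For $v=e_3$, we get $Wv_3=-Ge_3-(\beta'e_3)d$ and $d^Tv_3=0$. These three vectors do not depend on $\omega$.

Differentiating (5.2) twice in the direction $d$ gives

$$Wv_4-2\alpha e_3+\beta''(d,d)\,d=O(1/\omega),\qquad d^Tv_4=-1.$$

Hence $v_4\to\bar v_4$ as $\omega\to\infty$, where $W\bar v_4\in\operatorname{span}\{d,e_3\}$ and $d^T\bar v_4=-1$.

Suppose that $\gamma_1v_1+\gamma_2v_2+\gamma_3v_3+\gamma_4\bar v_4=0$. Multiply by $W$ and reduce modulo $\operatorname{span}\{d,e_3\}$, where $Gd\equiv-Ge_3$. This gives

$$\gamma_1\tilde Bd+(\gamma_2-\gamma_1-\gamma_3)Ge_3\equiv0.$$

By (5.1), $\gamma_1=0$ and $\gamma_2=\gamma_3$. The inner product of the original relation with $d$ now gives $\gamma_4=0$. Finally, $W(v_2+v_3)=\tilde Be_3-(\beta'e_3)d\ne0$, so $\gamma_2=\gamma_3=0$. Thus the vectors (4.1) are independent for large $\omega$. ∎

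The runs in Theorem 5.1 satisfy Assumption 3.2 of Liu and Yuan (2001). That assumption therefore does not bound $\tau_k$ away from zero, even for linearly independent linear constraints. The runs have a constant penalty parameter and an infeasible limit, an outcome which the convergence statements of that paper do not cover.

The examples use special starting points and the exact test $c_i(x_k)\le0$. A fixed positive tolerance in this test, which Liu and Yuan suggest for practical use, keeps $\tau_k$ away from zero. For $p=2$ there is also a remedy without a tolerance. If the lengths in (2.1) and in Step 3 are measured by $|B^{1/2}d|$, a change of variables reduces the algorithm to the case $B=\mathrm{Id}$. The conclusions of Theorem 3.9 then hold for every fixed positive definite $B$.
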